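# SPIKE TRAIN CAPACITY OF RECURRENT SPIKING NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How long a spike train can a spiking neural network be programmed to emit from a constant input? For integrate-and-fire networks with $N$ neurons and $m$ outputs, we determine, up to constant factors, the largest length at which every output pattern can be generated. With reset to zero, it is $N$ for shallow feed-forward networks, $(N^2/m)\log(N/m)$ for deep ones, and $N^3/m^2$ for recurrent ones. Reset by subtraction raises the recurrent capacity to $(N^3/m^2)\log(N/m)$. The main tool is a sharp count: with reset to zero and arbitrary leaks, all networks of $N$ neurons together produce only $2^{O(\sqrt{N^3T})}$ spike rasters of length $T\le 2^N$.

## 1 INTRODUCTION

A spiking neural network (SNN) keeps information over time in its membrane potentials. A recurrent SNN (RSNN) can also keep it in spikes that circulate within a layer. It is not obvious how much this second kind of memory adds to the first.

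Nguyen et al. (2026) proved that RSNNs are universal for a class of causal sequence-to-sequence maps, and noted that this holds under both common reset rules. To isolate the effect of recurrence, they considered integrate-and-fire (IF) networks driven by a constant input. An argument with prime numbers shows that a shallow *plain* network, meaning one without recurrent connections, misses certain spike trains of length about $N\log N$ if it has $N$ neurons. A shallow RSNN generates some of them. However, so does a plain network with five neurons and two hidden layers (Remark 2.2).

We therefore ask a different question in the same setting: **up to which length can a network of a given size generate every spike train?** The answer measures the contributions of depth, recurrence and the reset rule on one scale. Earlier work is discussed in Appendix C. Our contributions are the following.

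- We determine this length, up to constants and for every number of outputs, for shallow plain, deep plain and recurrent networks. For a single output, recurrence raises it from $N^2\log N$ to $N^3$.
- We show that the reset rule matters. Reset by subtraction gains a logarithmic factor, which no choice of leaks, biases or depth recovers under reset to zero.
- We determine the order of the logarithm of the number of spike rasters of RSNNs for $N\le T\le N^3$. It follows that the amount of retrievable information is inversely proportional to the rate at which it is read, also for classical threshold networks.

## 2 PROBLEM SETUP

### 2.1 SPIKING NEURAL NETWORKS AS GENERATORS

A network has $L\ge1$ hidden layers and an output layer, of widths $n_1,\dots,n_{L+1}$. It has $N=n_1+\dots+n_{L+1}$ neurons and $m=n_{L+1}$ outputs. Given an input $\boldsymbol s^0(t)=\boldsymbol x(t)$, and with $\boldsymbol s^\ell(0)=\mathbf 0$, each layer $\ell\in[L+1]$ evolves by

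$$
\begin{aligned}
\boldsymbol v^\ell(t)&=\beta^\ell\boldsymbol u^\ell(t-1)+\boldsymbol W^\ell\boldsymbol s^{\ell-1}(t)+\boldsymbol R^\ell\boldsymbol s^\ell(t-1)+\boldsymbol b^\ell,\\
\boldsymbol s^\ell(t)&=H\big(\boldsymbol v^\ell(t)-\vartheta^\ell\mathbf 1\big),\\
\boldsymbol u^\ell(t)&=\begin{cases}\boldsymbol v^\ell(t)\odot(\mathbf 1-\boldsymbol s^\ell(t))&\textbf{(reset to zero)},\\ \boldsymbol v^\ell(t)-\vartheta^\ell\boldsymbol s^\ell(t)&\textbf{(reset by subtraction)}.\end{cases}
\end{aligned}
$$

Here $H(a)=\mathbb 1[a\ge0]$, $\beta^\ell\in[0,1]$ and $\vartheta^\ell>0$. The last three terms of $\boldsymbol v^\ell(t)$ form the **current**. The **output** is $(\boldsymbol s^{L+1}(t))_{t\in[T]}$. The network is **shallow** if $L=1$, and **plain** if all $\boldsymbol R^\ell$ vanish.

Nguyen et al. (2026, Appendix E) compare plain and recurrent networks under three hypotheses:

- **(H1)** All leak parameters $\beta^\ell$ equal $1$.
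- **(H2)** The input is constant in time.
- **(H3)** All biases and initial potentials are zero.

Under these hypotheses we may rescale so that $\vartheta^\ell=1$ and the input is the scalar $x(t)=1$. Our reset to zero is the standard rule used in their proofs in that appendix. Their displayed update also subtracts $\vartheta^\ell$ at silent steps.

### 2.2 SPIKE TRAINS AS TARGETS

**Definition 2.1 (Capacity).** *The **capacity** of a class of networks, for given $N$ and $m$, is the largest $T$ such that every $Y\in\{0,1\}^{m\times T}$ is the output of some network in the class with at most $N$ neurons.*

The parameters may depend on $Y$. The output must be correct at every step from $t=1$ on, so no delay or slowdown is allowed.

**Remark 2.2 (The prime obstruction and depth).** Let $S_T^{\rm prime}$ consist of the trains with $y(1)=1$, and with $y(p-1)=1$ and $y(p)=0$ for all odd primes $p$. Theorem E.1 of Nguyen et al. (2026) says that a shallow plain network generates none of them once $T$ exceeds the $(n_1+2)$-th prime.

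Now let a first layer emit $c_1(t)=1$ and $c_2(t)=\mathbb 1[2\mid t]$. In a second layer, one neuron copies $c_2$. Another receives $c_1-2c_2$ and so fires only at $t=1$. An output neuron that adds the two generates a member of $S_T^{\rm prime}$ for every $T$.

## 3 THE CAPACITY OF SNNS AND RSNNS

**Theorem 3.1 (Spike train capacity).** *Let $m\ge1$, $N\ge2m$ and $\rho=N/m$. Under (H1)–(H3), the capacities are as follows, with absolute implied constants.*

| | Architecture | Reset | Capacity | For $m=1$ |
|---|---|---|---|---|
| (1) | plain, shallow | to zero | $\Theta(N)$ | $\Theta(N)$ |
| (2) | plain, any depth | to zero | $\Theta(N\rho\log\rho)$ | $\Theta(N^2\log N)$ |
| (3) | recurrent, any depth | to zero | $\Theta(N\rho^2)$ | $\Theta(N^3)$ |
| (4) | recurrent, any depth | by subtraction | $\Theta(N\rho^2\log\rho)$ | $\Theta(N^3\log N)$ |

*Six hidden layers suffice in (2), and one suffices in (3) and (4). The upper bounds in (2) and (3) also hold without (H1)–(H3): leaks, biases and initial potentials may depend on the target, and the input may be any sequence of dimension at most $N$ fixed in advance.*

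Equivalently, the hardest single spike train of length $T$ needs $\Theta(T)$, $\Theta(\sqrt{T/\log T})$, $\Theta(T^{1/3})$ and $\Theta((T/\log T)^{1/3})$ neurons in the four classes.

In the construction for (3), each output has about $\rho$ storage neurons with about $N$ synapses each. A synapse holds about $\rho$ bits, because the bits already read from it are kept in a register of $\rho$ neurons. In (4), the unread remainder stays in a membrane potential, where it survives spikes. Then $\rho$ neurons suffice to remove about $\rho\log\rho$ digits from it, one at a time.

The constructions and the bounds for plain networks are proved in Appendix D. The upper bounds in (3) and (4) follow from the next section.

## 4 THE LIMITS OF RECURRENT CONNECTIONS

The **raster** of a network is the array $X\in\{0,1\}^{N\times T}$ of all its spikes. Under (H1)–(H3), counting the threshold functions available to each neuron gives $2^{O(N^3\log T)}$ rasters for either reset rule. This count cannot distinguish (3) from (4), and it gives the wrong power of $m$. The correct count is smaller.

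**Theorem 4.1 (Number of rasters).** *Let $2\le N\le T\le2^N$ and fix an input sequence of dimension at most $N$. Consider all RSNNs with $N$ neurons, with arbitrary architecture and real parameters.*

1. *With reset to zero and arbitrary leaks, they produce at most $2^{O(\sqrt{N^3T})}$ rasters.*
2. *With reset by subtraction and (H1), they produce at most $2^{O(\sqrt{N^3T\log(2T/N)})}$ rasters.*

*For $T\le N^3$, both exponents are attained up to constants by shallow networks satisfying (H1)–(H3).*

The proof is in Appendix E. It describes a raster on a random sample of time windows, learns a predictor for each neuron from that sample, and repeats with shorter windows on the entries that remain unexplained. The reset rule determines the cost of starting a description in the middle of a run. For a window of length $\tau$, this is about $\log\tau$ bits per neuron under reset to zero. Under reset by subtraction it can be about $\log(T/N)$ bits, however short the window is.

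**Remark 4.2 (Storage and readout rate).** By Theorem 3.1(3), an RSNN that emits $m$ bits per step can replay $\Theta(N^3/m)$ arbitrary bits in total. The same law holds for synchronous networks of $N$ threshold gates started from zero. Such a network is a hidden layer with $\beta=0$, so the upper bound applies. For the lower bound, our construction passes through such a network (Lemma D.4, Step 1), and a chain of delay gates suffices when $\rho$ is bounded.

## 5 CONCLUSION

We determined how depth, recurrence and the reset rule affect the length of the spike trains that a network can be programmed to generate. The gain from recurrence is a factor of order $\rho/\log\rho$, so it is large exactly when most neurons are hidden.

The recurrent constructions use weights of high precision. This is unavoidable, since $O(N^2)$ parameters must hold $mT$ bits. We make no claim about robustness to noise or about training. The capacities of plain networks and of leaky networks under reset by subtraction remain open.

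## A ROADMAP TO THE APPENDIX

- Section B fixes notation, and Section C discusses related work and the origin of the techniques.
- Section D contains auxiliary results (D.1), the bounds for plain networks (D.2) and the two recurrent constructions (D.3, D.4).
- Section E proves the upper bounds of Theorem 4.1 (E.1–E.3) and completes both theorems (E.4).

## B NOTATIONS

We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. All implied constants are absolute. The *one-hot form* of $j\in[k]$ is the $j$-th unit vector. Tuples are ordered lexicographically.

| Notation | Meaning |
|---|---|
| $N$, $m$, $T$ | numbers of neurons, outputs and time steps |
| $\rho=N/m$ | neurons per output |
| $\sigma=T/N$ | time steps per neuron |
| $Y$, $X$ | target and raster |
| $n$, $q$ | size parameters of the constructions, of order $N$ and $\rho$ |

## C RELATED WORKS

**Expressivity of SNNs.** The discrete-time framework is that of Nguyen et al. (2025; 2026). The prime argument bounds the capacity of shallow plain networks by $O(N\log N)$. Theorem 3.1(1) replaces this by the exact order.

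**Sequence memory.** When all neurons are visible, storing a random sequence is a perceptron problem, and the attainable length is of order $N$ (Cover, 1965; Gardner, 1988; Murer & Loeliger, 2020). Aguettaz & Loeliger (2024) study a continuous-time analogue. Lu & Wu (2024) generate sequences of length $T$ with $T-1$ hidden neurons.

The automata simulations of Horne & Hush (1993) and Indyk (1995) use $O(\sqrt T)$ threshold gates for $T$ states, which corresponds to length $N^2$. Alon et al. (1991) proved a cube-root lower bound for such simulations by counting. Recurrent threshold networks realize $2^{\Theta(N^3)}$ transition maps (Baldi & Vershynin, 2018), which bounds their capacity by $O(N^3/m)$. To our knowledge, the law $N^3/m^2$, the raster counts and the capacity gap between the reset rules are new.

**Techniques.** The lookup in Proposition D.6 adapts the threshold circuit synthesis of Nechiporuk (1964) and Lupanov (1973). Reading a number digit by digit is a standard device (Bartlett et al., 1998), which Lynch et al. (2017) used in a spiking model.

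The existence of $\Omega(q\log q)$ geometrically decreasing signed sums of $q$ numbers is due to Goldmann, building on Håstad (1994); see Goemans et al. (2017). Lemma D.8 is a version in which the coefficients are easy to generate.

The first step of Lemma E.2 is the sampling argument of Clarkson (1995) and Gärtner & Welzl (2001). Our addition is to apply it recursively across time scales, to examples that the network itself generates.

## D PROOF OF RESULTS FROM SECTION 3

All constructions satisfy (H1)–(H3), with threshold $1$ and input $1$. We use two facts that hold under both resets. A neuron whose current is always $0$ or $1$ copies that current. A neuron with constant current $1/k$, where $k\in\mathbb N$, emits $\mathbb 1[k\mid t]$.

### D.1 AUXILIARY RESULTS

**Lemma D.1 (Warren, 1968; Goldberg & Jerrum, 1995).** *If $M\ge D$, then $M$ real polynomials of degree at most $\Delta\ge1$ in $D$ variables take at most $(8e\Delta M/D)^D$ sign vectors in $\{-1,0,1\}^M$.*

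**Lemma D.2 (A threshold gate from two IF neurons).** *Let $|a(t)|\le K$ for all $t$. Two reset-to-zero IF neurons with currents*
$$1+a(t)+2K\,\mathbb 1[t\text{ even}]\qquad\text{and}\qquad 1+a(t)+2K\,\mathbb 1[t\text{ odd}]$$
*emit trains $s^+,s^-$ with $s^+(t)+s^-(t)-1=H(a(t))$ for all $t\ge1$.*

*Proof.* Suppose a neuron enters a step without the term $2K$ at potential $0$. It emits $H(a(t))$ and keeps a potential of at least $-K$. A step with the term $2K$ then brings the potential to at least $1$, so the neuron fires and returns to $0$. Both neurons start at $0$, and the claim follows by induction. □

We describe the recurrent constructions in an intermediate model.

**Definition D.3 (Machine).** *A **machine with $c$ levels** is a finite set of binary units, each with a level in $[c]$. All values are $0$ in round $0$. In each round $r\ge1$, the levels are evaluated in increasing order. The **drive** $D_g(r)$ of a unit $g$ is a fixed linear combination of values of lower levels in round $r$ and of arbitrary values in round $r-1$. A unit is either*

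- *a **gate**, with value $H(b_g+D_g(r))$, or*
- *an **integrator**, with value $H(b_g+D_g(1)+\dots+D_g(r))$.*

*The machine **displays** a binary array if designated units show its $r$-th column in round $r$, for every column.*

A Boolean function of $O(1)$ bits needs $O(1)$ gates in two levels. Hence a counter with at most four digits, each in one-hot form, needs two levels and a number of gates linear in the sum of the radices. Indeed, each new bit depends only on previous values of two bits of its own digit, of the top bits of the faster digits, and of a constant gate that identifies round $1$.

**Lemma D.4 (Real-time implementation).** *Let $c$ be an absolute constant. Suppose every array in $\{0,1\}^{2cm\times T}$ is displayed by a machine with $c$ levels and at most $M$ units. Then every $Y\in\{0,1\}^{m\times T}$ is the output of a shallow RSNN with $O(M+m)$ neurons and reset by subtraction. If the machines have no integrators, the same holds with reset to zero.*

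*Proof.* **Step 1: Reduction to one level.** Pad $Y$ with zeros. Take a machine whose designated unit $(a,j)\in[m]\times[2c]$ shows $Y_a(2cr+j)$ in round $r$. We build a one-level machine, whose rounds we call times.

It contains a ring of $2c$ gates showing $t\bmod 2c$ in one-hot form, and a chain of gates $e_j(t)=\mathbb 1[t\ge j]$ for $j\in[2c]$. Each original unit of level $l$ is replaced by:

- a working copy, which computes the value for round $r$ at time $2c(r-1)+2l-1$;
- the AND of this copy with a ring gate, which shows that value one step later and is $0$ at all other times;
- a chain of $4c$ delay gates following the AND gate.

A working copy of level $l$ reads the AND gate of a unit of level $l'$ through this chain. It uses delay $2(l-1-l')$ for a value from the same round, and delay $2c+2(l-1-l')$ for one from the previous round. These delays lie in $[0,4c)$. The copy thus receives the correct drive at its scheduled times and zero drive otherwise, so gates and integrators are both reproduced.

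For each $a\in[m]$, add a gate that takes the OR of the signals of the units $(a,j)$. A unit $(a,j)$ of level $l$ is read with delay $2c+j-1-2l$. This gate shows $Y_a(t)$ for $t>2c$. For $j\le 2c$, we have $\mathbb 1[t=j]=e_{j-1}(t-1)-e_j(t-1)$ with $e_0\equiv1$. Adding these pulses for all $j$ with $Y_a(j)=1$ supplies the first $2c$ entries. The one-level machine has $O(M+m)$ units and displays $Y$. Write $\boldsymbol g(t)$ for its vector of values.

**Step 2: Reset by subtraction.** Use a hidden neuron $e$ with current $1$, so that $1-e(t-1)=\mathbb 1[t=1]$. Represent an integrator $g$ with weights $\boldsymbol w$ by a neuron with current
$$g(t-1)+(b_g+1)\big(1-e(t-1)\big)+\langle\boldsymbol w,\boldsymbol g(t-1)\rangle .$$
The first term cancels the reset. Hence $v(t)=b_g+1+\sum_{r<t}\langle\boldsymbol w,\boldsymbol g(r)\rangle$, as required.

For a gate, also subtract $\langle\boldsymbol w,\boldsymbol g(t-2)\rangle$, where $\boldsymbol g(-1)=\mathbf 0$. This needs one delayed copy of each neuron. The sum then telescopes to $v(t)=b_g+1+\langle\boldsymbol w,\boldsymbol g(t-1)\rangle$.

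**Step 3: Reset to zero.** Use $e$ and a neuron $o$ with current $1-o(t-1)$, so that $o(t-1)=\mathbb 1[t\text{ even}]$. Replace each gate by the pair from Lemma D.2. Its value equals $s^+(t)+s^-(t)-e(t)$ for all $t\ge0$, so other neurons can read it linearly.

In both cases, the output layer copies the $m$ displayed values. □

### D.2 PLAIN NETWORKS

**Proposition D.5 (Shallow networks).** *Under (H1)–(H3), shallow plain networks have capacity at least $N-m\ge N/2$ with either reset, and capacity $O(N)$ with reset to zero.*

*Proof.* Let $T=N-m$, and let the $k$-th hidden neuron emit $\mathbb 1[k\mid t]$. For each target row $y$, the system $\sum_{k\mid t}w_k=y(t)$, $t\in[T]$, is unitriangular. Its solution gives an output neuron with current $y(t)$.

For the upper bound, let $T\ge N$. Every hidden neuron is silent or fires exactly at the multiples of some period (Nguyen et al., 2026, Lemma E.2). Consider one output and the at least $2^{T/2}$ targets with $y(t)=1$ for all even $t$. The output neuron enters each odd step at potential $0$, so
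$$y(t)=H\Big(\sum_{k\in P,\ k\mid t}w_k-1\Big)\qquad(t\text{ odd}),$$
where $P\subseteq[T]$ is the set of periods and $|P|\le N$. There are at most $(eT/N)^N$ such sets. By Lemma D.1, each gives at most $(8eT/N)^N$ targets. Thus $2^{T/2}\le(8e^2\sigma^2)^N$, which forces $\sigma=O(1)$. □

Each remaining construction has $O(n+mq)$ neurons, where $n,q\ge4$ are powers of $4$. To obtain the lower bounds in Theorem 3.1, fix a small absolute $\delta>0$. Let $n$ and $q$ be the largest powers of $4$ not exceeding $\delta N$ and $\delta\rho$. If $\delta\rho<4$, all four claimed capacities have order $N$, and Proposition D.5 already gives the lower bound.

**Proposition D.6 (Deep networks).**

1. *Plain reset-to-zero networks with six hidden layers and $O(n+mq)$ neurons generate all targets of length $\frac12nq\log q$.*
2. *Plain reset-to-zero networks have capacity $O(N\rho\log\rho)$, for arbitrary parameters and any fixed input of dimension at most $N$.*

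*Proof of 1.* Let $h$ be the largest power of $2$ with $h\le\log q$, and let $T=nqh$. Split the lowest $\log T$ binary digits of $t$ into three groups. This identifies $t\in[T]$ with a triple $(j,z,k)\in[n]\times[q]\times[h]$.

Layer 1 emits $\mathbb 1[2^l\mid t]$ for $0\le l\le\log T$. For $l<\log T$, layer 2 has a neuron with current
$$1-2^l\big(\mathbb 1[2^l\mid t]-\mathbb 1[2^{l+1}\mid t]\big).$$
Each odd multiple of $2^l$ silences this neuron for exactly $2^l$ steps. It therefore fires precisely when digit $l$ of $t$ is $0$.

We copy forward all signals needed later, including $1$ and $\mathbb 1[2\mid t]$. By Lemma D.2, subsequent layers can then use threshold gates at a cost of two neurons each. Layer 3 computes the one-hot forms $J$ of $j$ and $K$ of $k$. The number $z$ is an affine function of the digits.

Fix a target row. Let $F_j(z)\in\{0,\dots,2^h-1\}$ be the number whose $k$-th bit is the target at $(j,z,k)$. Choose a permutation $\pi_j$ of $[q]$ with $F_j(\pi_j(1))\le\dots\le F_j(\pi_j(q))$. Put $c_{j,v}=1+|\{z':F_j(z')<v\}|$. Every function of $j$ is linear in $J$, so layers 4 and 5 can compute
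$$
\begin{aligned}
E_i&=H\big(z-\pi_j(i)\big),\qquad E_i'=H\big(z-\pi_j(i)-1\big)&&(i\in[q]),\\
V_v&=H\Big(\sum_i i\,(E_i-E_i')-c_{j,v}\Big)&&(0\le v\le2^h).
\end{aligned}
$$
The sum equals $\pi_j^{-1}(z)$, and hence $V_v=\mathbb 1[F_j(z)\ge v]$. Layer 6 computes
$$H\Big(\sum_{v<2^h}\operatorname{bit}_{k'}(v)\,(V_v-V_{v+1})+K_{k'}-2\Big)\qquad(k'\in[h]).$$
The sum of these values is the target, and the output neuron copies it. Each row uses $O(q)$ neurons, and the shared part uses $O(n+q)$.

*Proof of 2.* Assume $T\ge5N$ and put $\kappa=\lceil T/N\rceil$. Fix the input trains of one neuron. Suppose its last spike before $t$ was at $t'$, with $t'=0$ if there was none. Then $v(t)-\vartheta$ is a polynomial of degree at most $t-t'+1$ in the neuron's at most $N+4$ parameters.

There are at most $T\kappa$ pairs with $t-t'\le\kappa$. By Lemma D.1, their polynomials have $2^{O(N\log\kappa)}$ sign vectors. At most $N$ spikes follow a gap longer than $\kappa$, so the set of these spikes has at most $(eT/N)^N$ values.

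These two pieces of data determine the train. After time $0$ or a spike, the signs locate the next spike if it comes within $\kappa$ steps. Otherwise the next spike, if any, is the next element of the set.

Multiplying over the neurons in order, and summing over at most $2^N$ architectures, gives $2^{O(N^2\log\kappa)}$ outputs. If all $2^{mT}$ targets occur, then $\kappa=O(\rho\log\kappa)$, and so $\kappa=O(\rho\log\rho)$. □

### D.3 RECURRENT NETWORKS WITH RESET TO ZERO

**Proposition D.7.** *Shallow reset-to-zero RSNNs with $O(n+mq)$ neurons generate all targets of length $nq^2$.*

*Proof.* By Lemma D.4, it suffices to give a machine with $O(1)$ levels, $O(n+q)$ shared gates and $O(q)$ gates per displayed row.

A shared counter runs through $(i,j,k)\in[q]\times[n]\times[q]$, with one-hot digits $I,J,K$. For a row $(y_{ijk})$, put $a_{ij}=\sum_k y_{ijk}2^{-k}\in[0,1)$. In each round $r$, evaluate the following gates in order, for $l,i'\in[q]$:
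$$
\begin{aligned}
P_l&=Z_l(r-1)\wedge\neg K_1,\\
G_{i'}&=H\Big(\sum_{j'}a_{i'j'}J_{j'}-\sum_l2^{-l}(P_l+K_l)-1+I_{i'}\Big),\\
\mathrm{out}&=G_1\vee\dots\vee G_q,\\
Z_l&=H(2P_l+K_l+\mathrm{out}-2).
\end{aligned}
$$

We claim that in round $(i,j,k)$ we have $P_l=y_{ijl}$ for $l<k$, and $P_l=0$ otherwise. This holds when $k=1$. Assume it for some $k$. For $i'\ne i$, the argument of $G_{i'}$ is negative. The argument of $G_i$ is
$$\sum_{l\ge k}y_{ijl}2^{-l}-2^{-k},$$
which is nonnegative exactly when $y_{ijk}=1$. Thus $\mathrm{out}=y_{ijk}$. Since $Z_l=P_l\vee(K_l\wedge\mathrm{out})$, the claim follows for $k+1$. □

### D.4 RECURRENT NETWORKS WITH RESET BY SUBTRACTION

**Lemma D.8 (Many scales from few weights).** *Let $q=2^h$ with $h\ge2$ even. There are weights $\omega:\{0,1\}^h\to\mathbb R$ and functions $f_{s,k}:\{0,1\}^h\to\{-1,0,1\}$, for $(s,k)\in[q/2]\times[h/2]$, with the following properties.*

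1. *The numbers $\alpha_{s,k}=\sum_z\omega(z)f_{s,k}(z)$ are positive, and each is at least twice its successor.*
2. *For each $s$, $z$ and sign, the set $\{k:f_{s,k}(z)=\pm1\}$ is an initial segment $\{1,\dots,\mu_s^\pm(z)\}$, possibly empty.*

*Proof.* Choose distinct sets $S_1,\dots,S_{q/2}\subseteq[h]$ of size at least $h/2$. Order them so that $E_s=\sum_{l\notin S_s}2^l$ increases. Let $A_{s,k}$ consist of the $k$ smallest elements of $S_s$. With $\eta_l=q^{-2^l}$, define
$$\omega(z)=\prod_{l\in[h]}\frac{1+(-1)^{z_l}\eta_l}{2},\qquad f_{s,k}(z)=\prod_{l\in A_{s,k}}z_l\prod_{l\notin S_s}(-1)^{z_l}.$$
Property 2 holds because $A_{s,k}$ grows with $k$. Summing one coordinate at a time gives
$$\alpha_{s,k}=q^{-E_s}\prod_{l\in A_{s,k}}\frac{1-\eta_l}{2}.$$
Each factor of the product lies in $[\frac14,\frac12]$. Hence $\alpha_{s,k}\ge2\alpha_{s,k+1}$, and
$$\alpha_{s,h/2}\ge q^{-E_s-1}\ge q^{-E_{s+1}}\ge2\alpha_{s+1,1}.\qquad\square$$

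**Proposition D.9.** *Shallow reset-by-subtraction RSNNs with $O(n+mq)$ neurons generate all targets of length $\frac14nq^2\log q$.*

*Proof.* We again apply Lemma D.4.

**Step 1: Shared units.** A counter runs through $(i,j,s,k)\in[q]\times[n]\times[q/2]\times[h/2]$. Let $I$ be the one-hot form of $i$. From the one-hot digits, single gates compute
$$\tilde J_{j'}=\mathbb 1[(j,s,k)=(j',1,1)],\qquad F_z^\pm=H\big(\mu_s^\pm(z)-k\big)=\mathbb 1[f_{s,k}(z)=\pm1].$$

**Step 2: Units for one row.** Write the row as signs $\varepsilon_{ijsk}=2y_{ijsk}-1$, and put $a_{ij}=\sum_{s,k}\varepsilon_{ijsk}\alpha_{s,k}$. Use integrators $G_1,\dots,G_q$, followed by gates computing
$$\mathrm{out}=\bigvee_{i'}(G_{i'}\wedge I_{i'}),\qquad L_z^\pm=\mathbb 1\big[(2\,\mathrm{out}-1)(F_z^+-F_z^-)=\pm1\big].$$
The drive of $G_{i'}$ in round $r$ is
$$\sum_{j'}a_{i'j'}\tilde J_{j'}(r)-\sum_z\omega(z)\big(L_z^+(r-1)-L_z^-(r-1)\big).$$
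The second sum is the previous round's value of $(2\,\mathrm{out}-1)\alpha_{s,k}$. Each row uses $O(q)$ units in $O(1)$ levels.

**Step 3: Offsets.** Suppose the output is correct in all rounds before $(i,1,1,1)$. Then the total drive of $G_i$ up to and including that round depends only on the target, and not on the offsets $b_g$. Choose the offset of $G_i$ so that its argument in that round equals $a_{i1}$.

**Step 4: Correctness.** We show by induction over the rounds that the argument of $G_i$ in round $(i,j,s,k)$ is
$$\sum_{(s',k')\ge(s,k)}\varepsilon_{ijs'k'}\,\alpha_{s',k'}.$$
Step 3 gives this whenever a new value of $i$ begins. By Lemma D.8, the first term is larger in absolute value than the sum of all later terms. Hence $\mathrm{out}=y_{ijsk}$, and the next drive removes exactly this first term. If it was also the last term and $j<n$, the same drive loads $a_{i,j+1}$. This completes the induction. □

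This proves parts (1) and (2) of Theorem 3.1, and the lower bounds in (3) and (4).

## E PROOF OF RESULTS FROM SECTION 4

In E.1–E.3 we treat both cases of Theorem 4.1 together. The number of rasters does not decrease when we increase $T$ and extend the input. At the cost of a constant factor in $T$, we may therefore assume
$$\sigma=T/N=\xi^{30},\qquad \xi=2^k,\quad k\ge1.$$
We still have $\log T=O(N)$.

### E.1 PREDICTING A RASTER FROM SAMPLED WINDOWS

Number the neurons layer by layer. A **cell** is a pair $(i,t)\in[N]\times[T]$. Cells are ordered first by time and then by neuron. The current of neuron $i$ is $\langle w_i,z_i(t)\rangle$ for some vector $w_i$, where
$$z_i(t)=\big(1,\ \boldsymbol x(t),\ (X_{j,t})_{j<i},\ (X_{j,t-1})_{j\le N}\big)$$
is padded with zeros to length $3N+1$.

Let $t^-$ be the last spike time of neuron $i$ before $t$, or $0$ if there is none. Define a vector of $d=3N+3$ polynomials in $\gamma$, each of degree at most $T$, by
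$$
\phi_{i,t}(\gamma)=\begin{cases}\Big(\sum_{r=t^-+1}^t\gamma^{t-r}z_i(r),\ \ \gamma^t\,\mathbb 1[t^-=0],\ \ 1\Big)&\text{(reset to zero)},\\[4pt] \Big(\sum_{r\le t}z_i(r),\ \ \sum_{r<t}X_{i,r},\ \ 1\Big)&\text{(reset by subtraction)}.\end{cases}
$$
It depends only on cells preceding $(i,t)$. Unrolling the dynamics gives
$$X_{i,t}=H\big(\langle\theta_i,\phi_{i,t}(\beta_i)\rangle\big),\tag{1}$$
with $\theta_i=(w_i,u_i(0),-\vartheta_i)$ in the first case and $\theta_i=(w_i,-\vartheta_i,u_i(0)-\vartheta_i)$ in the second.

A **predictor** is any pair $(\theta,\gamma)\in\mathbb R^d\times\mathbb R$. It is **correct** at a cell $c$ of $X$ if $X_c=H(\langle\theta,\phi_c(\gamma)\rangle)$, where $\phi_c$ is computed from $X$ itself.

**Definition E.1 (Windows, blocks and headers).** *Let $\tau$ be a power of $2$ dividing $T$. Split $[T]$ into consecutive **windows** of length $\tau$. A **block** is a set $\{i\}\times W$, where $W$ is a window.*

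- *Under reset to zero, the **header** of a block is the time of its first spike, or "none". The cells strictly after that spike are **inner**.*
- *Under reset by subtraction, the header is the number of spikes of neuron $i$ before $W$. All cells are inner.*

The formulas for $\phi$ give the following property.

**(P)** The header of a block determines which of its cells are inner, and the values of the other cells. For an inner cell $c$ in a window $W$, the vector $\phi_c$ is determined by the $N$ headers of $W$ and the cells of $[N]\times W$ preceding $c$.

Under reset to zero, this holds because $t^-\in W$ for every inner cell. Under reset by subtraction, the headers supply the part of each spike count that precedes $W$.

**Lemma E.2 (Sampling).** *Let $X$ be a raster, $I$ a union of windows, and $0<p<1$. Form independent sets $\mathcal S_1,\mathcal S_2$, each containing every window of $I$ independently with probability $p$. Let the **data** consist of these two sets, together with the headers and values of $X$ on their windows.*

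*There is a fixed rule that turns the data and an advice string of $O(N^2\log2\sigma)$ bits into one predictor per neuron. With probability at least $5/8$, some advice string leaves at most $AN^2/p$ bad blocks in $[N]\times I$. Here $A$ is an absolute constant, and a block is **bad** if its neuron's predictor is incorrect at one of its inner cells.*

*Proof.* Fix a network generating $X$. Consider one neuron, drop its index, and put $\varepsilon_t=2X_{i,t}-1$.

**Step 1: The linear parameters.** In (1), increase the last coordinate of $\theta_i$ slightly and rescale. This shows that the system
$$\varepsilon_t\langle\theta,\phi_t(\beta)\rangle\ge1\qquad(t\in[T])$$
is feasible. For a set $\mathcal S$ of windows, let $\theta(\mathcal S)$ be the unique solution of least Euclidean norm of the constraints at the inner cells of $\mathcal S$.

By the Karush–Kuhn–Tucker conditions, $\theta(\mathcal S_1)$ is a nonnegative combination of vectors $\varepsilon_t\phi_t(\beta)$ belonging to tight constraints. By Carathéodory's theorem for cones, these vectors can be taken linearly independent. Let $B$ be their index set, so that $|B|\le d$. Deleting constraints outside $B$ does not change the minimizer.

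Let $E_W$ be the event that $\theta(\mathcal S_1\cup\{W\})\ne\theta(\mathcal S_1\setminus\{W\})$. It is independent of the event $W\in\mathcal S_1$. At most $d$ windows of $\mathcal S_1$ satisfy $E_W$, since each such window meets $B$. Therefore
$$p\sum_W\Pr(E_W)\le d.$$
If $(\theta(\mathcal S_1),\beta)$ is incorrect at an inner cell of $W$, then $E_W$ holds. Sum over the neurons and apply Markov's inequality. With probability at least $3/4$, these predictors have at most $4Nd/p$ bad blocks in total.

**Step 2: The leak.** The predictor of Step 1 uses the real number $\beta$, which we now replace. Let $Q(\gamma)$ have rows $\phi_t(\gamma)$ for $t\in B$, and put
$$\theta_B(\gamma)=Q(\gamma)^\top\operatorname{adj}\big(Q(\gamma)Q(\gamma)^\top\big)\,\varepsilon_B,$$
with $\theta_B=0$ if $B$ is empty. The vector $\theta(\mathcal S_1)$ lies in the row space of $Q(\beta)$ and solves $Q(\beta)\theta=\varepsilon_B$. Hence $\theta_B(\beta)$ is a positive multiple of it.

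The polynomials $P_t(\gamma)=\langle\theta_B(\gamma),\phi_t(\gamma)\rangle$, $t\in[T]$, have degree at most $2dT$. As $\gamma$ ranges over $\mathbb R$, they take at most $K=4dT^2+1$ sign vectors.

Condition on $\mathcal S_1$ and put $J=\ln(8NK)/p$. Call a sign vector *far* if it differs from that of $\beta$ at inner cells of more than $J$ windows of $I$. A far vector agrees with that of $\beta$ at all inner cells of $\mathcal S_2$ with probability at most $e^{-pJ}=1/(8NK)$. So with probability at least $7/8$, this happens for no far vector of any neuron.

**Step 3: The advice.** For each neuron, the advice specifies $B$. By (P), the data then determine $\theta_B$ and the polynomials $P_t$ at the inner cells of $\mathcal S_2$. The advice also specifies which of the at most $K$ sign vectors of these polynomials is taken at $\beta$.

The rule selects, in a fixed way, some $\gamma$ with this sign vector and returns $(\theta_B(\gamma),\gamma)$. On the events of Steps 1 and 2, there are at most $4Nd/p+NJ=O(N^2/p)$ bad blocks. The number of advice strings is at most
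$$\Big(\tbinom{T+d}{d}K\Big)^N=2^{O(N^2\log2\sigma)}.\qquad\square$$

### E.2 A RECURSION OVER TIME SCALES

We keep track of a family of rasters, a set of times, and the set of cells that are still unexplained.

**Definition E.3.** *Let $\mathcal F$ be a nonempty set of rasters, $I$ a union of windows of length $\tau$, and $U\subseteq[N]\times I$ a union of blocks. The triple $(\mathcal F,I,U)$ is **$\tau$-admissible** if every cell $c\in[N]\times I$ that is not constant on $\mathcal F$ satisfies:*

1. *on $\mathcal F$, the vector $\phi_c$ is a function of the cells of $[N]\times I$ preceding $c$;*
2. *if $c\notin U$, a single predictor is correct at $c$ for all $X\in\mathcal F$.*

*Let $\Gamma_\tau(a,b)$ be the maximum of*
$$N^{-2}\log\big|\{X|_{[N]\times I}:X\in\mathcal F\}\big|$$
*over all $\tau$-admissible triples with $|I|\le aN$ and $|U|\le bN^2$.*

Admissibility passes to nonempty subsets of $\mathcal F$. The function $\Gamma_\tau$ is nonnegative and nondecreasing in both arguments. Moreover,
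$$\Gamma_\tau(a,b)\le b,\qquad\qquad \Gamma_\tau\le\Gamma_{\tau'}\quad\text{if }\tau'\mid\tau.\tag{2}$$
For the first inequality, two members of $\mathcal F$ that agree on $U$ agree on $[N]\times I$, by induction along the order of the cells. For the second, windows and blocks split into shorter ones.

The set of all rasters, with $I=[T]$ and $U=[N]\times[T]$, is admissible. Hence, for every $\tau$,
$$\log(\text{number of rasters})\le N^2\,\Gamma_\tau(\sigma,\sigma).\tag{3}$$

Put $\lambda_\tau=\log2\tau$ under reset to zero, and $\lambda_\tau=\log2\sigma$ under reset by subtraction.

**Lemma E.4 (Recursion).** *There is an absolute constant $C$ such that, for all $a,b,b'>0$,*
$$\Gamma_\tau(a,b)\le\Gamma_\tau(a,b')+\Gamma_\tau\Big(\frac{C\tau a}{b'},\frac{C\tau b}{b'}\Big)+C\Big(\frac{a\lambda_\tau}{b'}+\frac{b\log2\tau}{\tau}+\log2\sigma\Big).$$

*Proof.* Put $p=A\tau/b'$ and take $C\ge8A$. If $p\ge1$, the claim follows from monotonicity. So let $p<1$, and let $(\mathcal F,I,U)$ be admissible with $|I|\le aN$ and $|U|\le bN^2$.

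For $X\in\mathcal F$, draw the samples of Lemma E.2. Let $I'$ be the union of the sampled windows and $U'=U\cap([N]\times I')$. By Markov's inequality, each of the bounds
$$|I'|\le8paN,\qquad |U'|\le8pbN^2$$
fails with probability at most $1/4$. Since $5/8>1/2$, some outcome satisfies both bounds and the conclusion of Lemma E.2. Fix such an outcome and an advice string for every $X$. We now partition $\mathcal F$ in four successive steps.

**Step 1: Samples and their headers.** At most $M=\lfloor8paN/\tau\rfloor$ windows are sampled. The pair of samples therefore has at most $(T+1)^{2M}=2^{O(NM)}$ values.

Under reset to zero, the headers of the sampled windows have at most $(\tau+1)^{NM}$ values. Under reset by subtraction, the headers of one neuron form a nondecreasing sequence in $\{0,\dots,T\}$. The number of such sequences is at most
$$\binom{T+M}{M}\le\binom{T+M+N}{M+N}\le\big(e(1+\sigma)\big)^{M+N}.$$
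In both cases, the logarithm of the number of parts is $O\big(N^2(a\lambda_\tau/b'+\log2\sigma)\big)$.

**Step 2: Values on the sample.** Each part, together with its sets $I'$ and $U'$, is admissible. Condition 1 follows from (P), because the headers are now fixed. Condition 2 is inherited from $\mathcal F$. Splitting by the values on $[N]\times I'$ thus gives at most $2^{N^2\Gamma_\tau(8pa,\,8pb)}$ subparts.

**Step 3: Advice.** Splitting by the advice gives $2^{O(N^2\log2\sigma)}$ subparts. Within each, the $N$ predictors are fixed.

**Step 4: Bad blocks.** For every block of $U$, record whether it is bad. Under reset to zero, also record its header. This gives at most $(2\tau+2)^{bN^2/\tau}$ subparts.

Consider a final part $\mathcal F''$, and let $U''$ be the union of the bad blocks of $U$. Then $|U''|\le\tau AN^2/p=b'N^2$. A cell of $U\setminus U''$ is inner either for all members of $\mathcal F''$ or for none. In the first case, its neuron's predictor is correct there. In the second, the cell is constant on $\mathcal F''$ by (P).

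Hence $(\mathcal F'',I,U'')$ is admissible, and $\mathcal F''$ has at most $2^{N^2\Gamma_\tau(a,b')}$ restrictions to $[N]\times I$. Multiplying the counts proves the lemma. □

### E.3 PROOF OF THE UPPER BOUNDS IN THEOREM 4.1

Recall that $\sigma=\xi^{30}$ and $\xi=2^k$. All window lengths below divide $\sigma$, so $\lambda_\tau\le\log2\sigma=O(k)$.

**Step 1: Long windows.** Lemma E.4 with $\tau=\xi^{16}$ and $b'=\xi^{25}$ gives
$$\Gamma_{\xi^{16}}(\sigma,\sigma)\le\Gamma_{\xi^{16}}(\sigma,\xi^{25})+\Gamma_{\xi^{16}}(C\xi^{21},C\xi^{21})+O(k\xi^{14}).$$

**Step 2: Compressing the sample.** To bound the middle term, pass to $\tau=\xi^7$ by (2) and apply Lemma E.4 with $b'=\xi^{14}$. Bounding both resulting $\Gamma$-terms by (2) gives
$$\Gamma_{\xi^{16}}(C\xi^{21},C\xi^{21})\le\xi^{14}+C^2\xi^{14}+O(k\xi^{14}).$$
Since $k\xi^{14}\le\xi^{15}=\sqrt\sigma$, we obtain
$$\Gamma_{\xi^{16}}(\sigma,\sigma)\le\Gamma_{\xi^{16}}(\sigma,\xi^{25})+O(\sqrt\sigma).\tag{4}$$

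**Step 3: Shrinking windows.** For $0\le j\le5k$, put $g_j=\Gamma_{8^j}(\sigma,4^j\sqrt\sigma)$. We have $8^{5k}=\xi^{15}$ and $4^{5k}\sqrt\sigma=\xi^{25}$, so the first term on the right of (4) is at most $g_{5k}$.

For $j\ge1$, apply Lemma E.4 with $\tau=8^j$ and $b'=4^{j-1}\sqrt\sigma$. Together with (2), this yields
$$g_j\le g_{j-1}+4C\,8^j+C\Big(4^{1-j}\lambda_{8^j}\sqrt\sigma+(3j+1)2^{-j}\sqrt\sigma+\log2\sigma\Big).$$
Now $\sum_{j\le5k}8^j=O(\sqrt\sigma)$ and $5k\log2\sigma=O(\sqrt\sigma)$, and the series $\sum_j(3j+1)2^{-j}$ converges. Sum over $j_0<j\le5k$ and use $g_{j_0}\le4^{j_0}\sqrt\sigma$. For every $0\le j_0\le5k$, this gives
$$\Gamma_{\xi^{16}}(\sigma,\sigma)=O\bigg(\sqrt\sigma\,\Big(4^{j_0}+\sum_{j_0<j\le5k}4^{-j}\lambda_{8^j}\Big)\bigg).$$

**Step 4: The two resets.** Under reset to zero, $\lambda_{8^j}=3j+1$. Taking $j_0=0$ gives $O(\sqrt\sigma)$.

Under reset by subtraction, take the least $j_0$ with $16^{j_0}\ge\log2\sigma=30k+1$. Then $j_0\le5k$, and the bound is $O(\sqrt{\sigma\log2\sigma})$.

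Since $N^2\sqrt\sigma=\sqrt{N^3T}$, inequality (3) gives both upper bounds. □

### E.4 COMPLETING THEOREMS 3.1 AND 4.1

We now drop the assumption on the form of $\sigma$. Put $\Lambda=1$ under reset to zero and $\Lambda=\log2\sigma$ under reset by subtraction.

**Upper bounds in Theorem 3.1(3) and (4).** Pad each network with silent hidden neurons so that it has exactly $N$ neurons. Its output consists of the last $m$ rows of its raster. If all targets of a length $T\in[N,2^N]$ are generated, Section E.3 gives $mT=O(\sqrt{N^3T\Lambda})$, that is,
$$\sigma=O(\rho^2\Lambda).$$
For a large absolute constant $C'$, this fails at $T=\lceil C'N\rho^2\rceil$ under reset to zero, and at $T=\lceil C'N\rho^2\log\rho\rceil$ under reset by subtraction.

Both lengths lie in $[N,2^N]$ once $N$ is at least an absolute constant $N_0$. A class that misses a target of some length also misses one of every greater length, so the bounds follow for $N\ge N_0$. For $N<N_0$ they follow because capacity is nondecreasing in $N$.

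**Sharpness in Theorem 4.1.** Let $N\le T\le N^3$. Put $D=\sqrt{N^3T\Lambda}$ and $m=\lfloor\delta D/T\rfloor$, where $\delta\le1/4$ is a small absolute constant.

If $m\ge1$, then $\rho\ge\delta^{-1}\sqrt{\sigma/\Lambda}\ge2$, and in particular $\log\rho=\Omega(\log2\sigma)$. For small enough $\delta$, the lower bounds of Appendix D show that all targets in $\{0,1\}^{m\times T}$ are generated by shallow RSNNs. This gives at least $2^{mT}=2^{\Omega(D)}$ rasters.

If $m=0$, then $D<T/\delta$. Since $T\le N^3$, the constructions with one output already give $2^{\Omega(T)}\ge2^{\Omega(D)}$ rasters. □
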